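\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oV}{\overline{V}}
\newcommand{\hV}{\widehat{V}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}

\title[Bands and Barriers over a Finite Horizon]{Optimal Dividends with Capital Injections over a Finite Horizon:\\ Bands, Barriers, and the Connection to Optimal Stopping}
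\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the finite-horizon dividend problem with forced capital injections of Ferrari and Schuhmann without their structural assumption on the associated optimal stopping problem. The surplus is a drifted Brownian motion reflected at the origin. The marginal profit $f$ from dividends is of class $C^1$, the marginal cost $m>f$ of injections is continuous, and the liquidation value $g$ is of class $C^1$, grows at most exponentially and satisfies $g'\geq f(T)$. No concavity of $g$ and no monotonicity of $f$ or $m$ is required. We characterize the value function $V$ as the unique solution to an integral equation, and we construct path by path an optimal policy, which is in general of band type. The derivative $V_x$ never exceeds the value $u$ of the stopping problem. We prove that $V_x\equiv u$ if and only if some barrier policy is optimal from every initial point, and if and only if the stopping region is one-sided, up to a null set, at the times when $f'<0$. Finally, we bound the number of bands by an upcrossing number of the data, and we give an explicit condition on $(f,m,g)$ that is necessary and sufficient for $V_x\equiv u$ to hold for every drift and volatility.
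\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 93E20, 60G40, 91G05, 60J65

\section{Introduction}

Since de Finetti \cite{dF}, the expected value of future dividends has served as a measure of the worth of an insurance portfolio. In a well-studied variant of his problem, shareholders must cover every deficit at a cost, so that ruin never occurs (see Shreve et al.\ \cite{SLG}, Dickson and Waters \cite{DW}, and Kulenko and Schmidli \cite{KS08}). With an infinite horizon and constant coefficients, the optimal policy typically pays out whatever exceeds a fixed barrier.

Over a finite horizon the barrier moves. De Angelis and Ekstr\"om \cite{DE} determined it in the Brownian model without injections, and the model with injections was introduced by Ferrari and Schuhmann \cite{FS}. Its value function is
\[
V(t,x)=\sup_D\E\bigg[\int_{[t,T)}f(s)\,dD_s-\int_t^Tm(s)\,dI_s+g(X_T)\bigg],
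\]
where $D$ is the cumulative dividend, $I$ is the least injection that prevents a deficit, and the surplus $X$ is a Brownian motion with drift $\mu$ and volatility $\sigma$ between interventions. Building on Karatzas and Shreve \cite{KS85} and El Karoui and Karatzas \cite{EK89}, Ferrari and Schuhmann associate to $V$ an optimal stopping problem with absorption, with value $u$. They \emph{assume} that its stopping region is $\{x\geq b(t)\}$ for a continuous, finite and strictly positive function $b$. Their main result \cite[Theorem 3.2]{FS} is that in this case $V_x=u$ and reflection at $b$ is optimal. They check the assumption for discounted constant profits and costs and a linear $g$.

The later work known to us stays within one-sided or concave structures. The closest paper is that of Xu, Xu and Zhang \cite{XXZ}, who treat injections as a second control and replace the stopping problem by a Dynkin game. They require $g$ to be concave, and their verification theorem rests on a regularity condition on the free boundaries, which they establish for a particular class of data. Noba \cite{Noba} allows general Markov additive surplus processes and works with value functions that are concave in the surplus. Bovo and De Angelis \cite{BD} use a stopping problem with absorption to construct a monotone reflecting boundary in a game of control and stopping. On the other hand, band policies have been known in stationary dividend problems since Gerber \cite{Gerber} (see also Avram et al.\ \cite{APP}). Moreover, De Angelis, Ferrari and Moriarty \cite{DFM} showed in a solvable stationary model that the link between singular control and stopping can fail without convexity.

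In this paper we remove the structural assumption of \cite{FS} and determine exactly when its conclusion holds. We keep only the basic conditions of \cite{FS} on $f$, $m$ and $g$, together with an exponential bound on $g$ which the structural assumption itself implies (Assumption \ref{ass} and Remark \ref{rem:growth}). The problem is then in general not concave, and $V$ cannot always be obtained by integrating $u$.

Theorem \ref{thm:main} characterizes $V$ by an integral equation and provides an optimal policy. This policy pays as little as possible while keeping the surplus in a time-dependent set, whose sections need not be connected. The theorem also shows that $V_x\leq u$. Equality holds everywhere if and only if a barrier policy is optimal from every initial point, and if and only if the stopping region is one-sided, up to a null set, at the times when $f'<0$. The boundary need not be continuous or finite for this.

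Theorem \ref{thm:data} turns these conditions into a test on the data. Let $\gamma$ be the function obtained by running through $m$ on $[0,T]$ and then through $g'$. The number of bands is controlled by the upcrossings of $\gamma$. Furthermore, $V_x\equiv u$ holds for all $(\mu,\sigma)$ if and only if $\gamma$ is nonincreasing once it has dropped below an earlier value of $f$. We also show that any finite number of bands can occur, for every $(\mu,\sigma)$, with the discounted constant profits and costs of \cite{FS} and a non-concave $g$. As in \cite{FS}, injections are forced throughout; we do not treat the proactive injections of \cite{XXZ}.

We build a candidate for $V$ from problems with finitely many dividend dates, in the manner of Nisio \cite{Nisio}. The key step is to compute the rate at which the right to pay dividends adds value (Lemma \ref{lem:rate}), and this requires no knowledge of the free boundaries. The resulting equation extends the representation \cite[(4.17)]{FS}, which goes back to \cite{EK89}. The bound on the number of bands is a version of Sturm's principle that diffusion creates no sign changes (see Angenent \cite{Ang}, and Karlin and McGregor \cite{KM} and Evans and Williams \cite{EW} for probabilistic approaches).

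Section \ref{sec:problem} describes the model and Section \ref{sec:main} states the two theorems. The first is proved in Section \ref{sec:proof}. Section \ref{sec:data} contains the proof of the second and a case study. Two technical proofs are given in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_s),\Prob)$ satisfying the usual conditions. Fix $T\in(0,\infty)$, $\mu\in\R$ and $\sigma>0$, and put $\R_+:=[0,\infty)$ and $\cH:=[0,T)\times\R_+$. For an initial point $(t,x)$ let
\[
Z_s:=x+\mu(s-t)+\sigma(W_s-W_t),\qquad s\geq t.
\]
We use calendar time where \cite{FS} uses elapsed time, and we write $g(x)$ for their $g(T,x)$. The initial point is usually omitted from the notation.

Given an adapted, nondecreasing, left-continuous process $D$ on $[t,T)$ with $D_t=0$, set
\begin{equation}\label{eq:X}
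I_s:=\sup_{t\leq r\leq s}(D_r-Z_r)^+,\qquad X_s:=Z_s-D_s+I_s .
\end{equation}
We call $D$ a \emph{dividend process} if $D_{s+}-D_s\leq X_s$ for all $s$. In that case $I$ is continuous and $dI$ is carried by $\{X=0\}$. A dividend process is \emph{admissible} if $D_T:=D_{T-}$ is a.s.\ finite. We write $(R,I^0)$ for the pair $(X,I)$ associated to $D\equiv0$.

It is convenient to follow each unit of dividends separately. For $0\leq a<D_{T-}$ let
\begin{equation}\label{eq:theta}
\theta_a:=\inf\{s\geq t:D_s>a\},\qquad \xi_a:=Z_{\theta_a}+I_{\theta_a}-a\in[X_{\theta_a+},X_{\theta_a}].
\end{equation}
The unit with label $a$ is thus paid at time $\theta_a$ from the level $\xi_a$. The net cash flow to the shareholders is
\[
Y_s:=\int_{[t,s)}f(r)\,dD_r-\int_t^sm(r)\,dI_r,
\]
and the problem is to find
\begin{equation}\label{eq:V}
V(t,x):=\sup_{D\text{ admissible}}\mathcal J(D;t,x),\qquad \mathcal J(D;t,x):=\E\big[Y_T+g(X_T)\big].
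\end{equation}

The following conditions are in force throughout the paper.

\begin{assumption}\label{ass}
The functions $f\in C^1([0,T])$, $m\in C([0,T])$ and $g\in C^1(\R_+)$ are nonnegative, and
\begin{enumerate}[(i)]
\item $g'(x)\geq f(T)$ for all $x\geq0$;
\item $m(t)>f(t)$ for all $t\in[0,T]$;
\item $g(x)\leq Ce^{Cx}$ for some $C>0$ and all $x\geq0$.
\end{enumerate}
\end{assumption}

Apart from (iii), this is \cite[Assumption 2.1]{FS} without the differentiability of $m$. We set
\[
h(t):=\max\{-f'(t),0\},
\]
which is the rate at which a postponed dividend loses value.

\begin{lemma}\label{lem:comp}
For every dividend process, $0\leq X\leq R$, the process $I-I^0$ is nondecreasing, and $X_s\leq X_r+\osc_{[r,s]}Z$ for $r\leq s$. Moreover,
\begin{equation}\label{eq:Y}
Y_s=f(s)(R_s-X_s)-\int_t^sf'(r)(R_r-X_r)\,dr-\int_t^sm\,dI^0-\int_t^s(m-f)\,d(I-I^0).
\end{equation}
\end{lemma}

\begin{proof}
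Put $y:=Z-D$. By \eqref{eq:X}, for $r\leq s$,
\[
X_s=\max\Big\{X_r+y_s-y_r,\ \sup_{r\leq q\leq s}(y_s-y_q)\Big\},\qquad I_s-I_r=\sup_{r\leq q\leq s}(y_r-y_q-X_r)^+ .
\]
The increments of $y$ do not exceed those of $Z$, so the first formula gives both upper bounds on $X$. The second then gives $I_s-I_r\geq I^0_s-I^0_r$. For \eqref{eq:Y}, write $D=(R-X)+(I-I^0)$ and integrate by parts.
\end{proof}

The variables $\sup_sR_s$ and $I^0_T$ have exponential moments of all orders, and the last integral in \eqref{eq:Y} is nonnegative. Hence $\mathcal J$ is well defined in $[-\infty,\infty)$, and $V$ is finite.

\section{The Main Results}\label{sec:main}

Let $S:=\inf\{s\geq t:Z_s=0\}$, $\rho:=S\wedge T$ and $\zeta:=\rho+Z_\rho$. The number $\zeta$ records where $(s,Z_s)$ leaves $[0,T)\times(0,\infty)$. Define the \emph{marginal profile}
\[
\gamma(r):=\begin{cases}m(r),&0\leq r\leq T,\\ g'(r-T),&r>T.\end{cases}
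\]
The optimal stopping problem of \cite{FS} and its stopping region can then be written as
\begin{equation}\label{eq:u}
\begin{gathered}
u(t,x):=\sup_{t\leq\tau\leq T}\E\big[f(\tau)\one_{\{\tau<\rho\}}+\gamma(\zeta)\one_{\{\tau\geq\rho\}}\big],\\
\cS:=\{(t,x)\in\cH:u(t,x)=f(t)\},
\end{gathered}
\end{equation}
where $\tau$ ranges over stopping times.

Let $\cM$ be the set of continuous functions $\phi$ on $[0,T]\times\R_+$ such that $x\mapsto\phi(t,x)-f(t)x$ is nondecreasing for every $t$. For $\phi\in\cM$ put
\begin{equation}\label{eq:beta}
\beta_\phi(t,x):=\min\big\{y\in[0,x]:\phi(t,x)=\phi(t,y)+f(t)(x-y)\big\}.
\end{equation}
This is the lowest level to which the surplus can be paid down without loss of value. The sets $\{\beta_\phi\leq y\}$ are closed, so $\beta_\phi$ is lower semicontinuous. It is nondecreasing in $x$, and therefore also left-continuous in $x$.

We next describe the policies. A \emph{retention set} is a Borel set $K\subset\cH$ with two properties:
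\begin{itemize}
\item each section $K(t)\subset\R_+$ contains the limits of its bounded increasing sequences;
\item the interior $K^\circ$ of $K$ relative to $\cH$ contains $[0,T)\times\{0\}$.
\end{itemize}
For a continuous path $y$ on $[t,T)$, let $\Psi^K(y)$ be the smallest nondecreasing left-continuous function $d$ such that $d_t=0$ and $(y_s-d_s)^+\in K(s)$ for a.e.\ $s$. Consider the system
\begin{equation}\label{eq:system}
D=\Psi^K(Z+I),\qquad I_s=\sup_{t\leq r\leq s}(D_r-Z_r)^+,\qquad I\text{ continuous}.
\end{equation}
The next result is proved in Appendix \ref{app:system}.

\begin{proposition}\label{prop:system}
For every retention set $K$ and every $(t,x)\in\cH$, the map $\Psi^K$ is well defined and \eqref{eq:system} has, path by path, a unique solution $(D^K,I)$ on $[t,T)$. The process $D^K$ is a dividend process. It satisfies $X_s\in K(s)$ for a.e.\ $s$, and $(\theta_a,\xi_a)\notin K^\circ$ for all $a\in[0,D^K_{T-})$.
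\end{proposition}

If $c:[0,T)\to(0,\infty]$ is lower semicontinuous, then $K=\{x\leq c(t)\}$ is a retention set and
\[
\Psi^K(y)_s=\esssup_{t<r<s}\,(y_r-c(r))^+ .
\]
We then write $D^c$ for $D^K$ and call it the \emph{barrier policy} at $c$. For continuous $c$, \eqref{eq:system} is the two-sided Skorokhod problem \cite[(3.7)]{FS}; see also Burdzy et al.\ \cite{BKR}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(a)]
\item The value function $V$ is the unique $\phi\in\cM$ such that, for all $(t,x)\in[0,T]\times\R_+$,
\begin{equation}\label{eq:main}
\phi(t,x)=\E\bigg[g(R_T)-\int_t^Tm(s)\,dI^0_s+\int_t^Th(s)\big(R_s-\beta_\phi(s,R_s)\big)\,ds\bigg].
\end{equation}
The derivative $V_x$ exists and is continuous on $\cH$, with $V_x(t,0)=m(t)$ and $f\leq V_x\leq u$.

\item The set $K^\star:=\{(t,x)\in\cH:\beta_V(t,x)=x\}$ is a retention set. For every initial point in $\cH$, the policy $D^{K^\star}$ is admissible and optimal.

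\item The function $b(t):=\sup K^\star(t)\in(0,\infty]$ is lower semicontinuous. If $b$ is finite on $[t,T)$ and $\int_t^T|f'|b\,ds<\infty$, then
\begin{equation}\label{eq:Vb}
V(t,b(t))=f(t)b(t)+\int_t^T\big(\mu f(s)+f'(s)b(s)\big)\,ds+\lim_{y\to\infty}\big(g(y)-f(T)y\big).
\end{equation}

\item The following statements are equivalent.
\begin{enumerate}[(i)]
\item $V_x=u$ on $\cH$.
\item For some Borel function $c:[0,T)\to[0,\infty]$, the sets $\cS$ and $\{x\geq c(t)\}$ differ by a null set of the measure $h(t)\,dt\,dx$.
\item There is a barrier policy that is admissible and optimal for every initial point in $\cH$.
\item $K^\star(t)$ is an interval for a.e.\ $t$ with $f'(t)<0$.
\end{enumerate}
When they hold, the barrier policy $D^b$ is optimal.
\end{enumerate}
\end{theorem}

The second theorem involves only the data. For a real function $\psi$ on an interval and $\ell\in\R$, let $U_\ell(\psi)$ be the number of upcrossings of the level $\ell$. This is the supremum of those $n\geq0$ for which there are points $r_1<\dots<r_{2n}$ with $\psi(r_{2i-1})<\ell<\psi(r_{2i})$ for all $i$. The \emph{bands} at time $t$ are the connected components of $\{x\geq0:V_x(t,x)>f(t)\}$, and $B(t)$ denotes their number.

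\begin{theorem}\label{thm:data}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(a)]
\item For all $t<T$ and $\ell\in\R$ one has $U_\ell(V_x(t,\cdot))\leq U_\ell(\gamma|_{[t,\infty)})$. In particular,
\begin{equation}\label{eq:bands}
B(t)\leq1+\liminf_{\ell\downarrow f(t)}U_\ell\big(\gamma|_{[t,\infty)}\big).
\end{equation}
\item Consider the condition
\begin{equation}\label{eq:C}
\text{there are no }t<r_1<r_2\text{ with }t\in[0,T)\text{ and }\gamma(r_1)<f(t)<\gamma(r_2).
\end{equation}
If \eqref{eq:C} holds, then (i)--(iv) of Theorem \ref{thm:main} hold for all $\mu\in\R$ and $\sigma>0$. If \eqref{eq:C} fails, then for each $\mu<0$ they fail for all sufficiently small $\sigma>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:growth}
Theorem \ref{thm:main} contains \cite[Theorem 3.2]{FS}. Suppose that $\cS=\{x\geq c(t)\}$ with $c$ continuous, finite and positive, as assumed there. For $x\geq c(0)\vee1$, the choice $\tau=T$ in \eqref{eq:u} gives $f(0)=u(0,x)\geq\varepsilon(g(x+1)-g(x))$, with $\varepsilon>0$ independent of $x$ (use the density \eqref{eq:p} below). So Assumption \ref{ass}-(iii) is automatic. Statement (ii) holds, hence $V_x=u$, $b=c$, and $D^b$ is optimal. If moreover $b(T-)$ exists and is finite, the continuity of $V$ shows that $g(y)-f(T)y$ is constant for $y\geq b(T-)$. An integration by parts then turns \eqref{eq:Vb} into \cite[(3.9)]{FS}.
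\end{remark}

\begin{remark}\label{rem:C}
Condition \eqref{eq:C} is equivalent to the following: the set
\[
A:=\Big\{r\geq0:\gamma(r)<\max_{[0,r\wedge T]}f\Big\}
\]
is empty or a half-line, and $\gamma$ is nonincreasing on it. This property clearly implies \eqref{eq:C}. Conversely, let $r_1\in A$ and $r_2>r_1$ satisfy $\gamma(r_2)>\gamma(r_1)$. Since $f(r_1\wedge T)\leq\gamma(r_1)$, every level slightly above $\gamma(r_1)$ equals $f(t)$ for some $t<r_1\wedge T$, and \eqref{eq:C} fails. So under \eqref{eq:C} one has $\gamma(r_2)\leq\gamma(r_1)$, and hence $r_2\in A$.

If $\gamma$ is nonincreasing, then $V(t,\cdot)$ is concave by Theorem \ref{thm:data}-(a). Condition \eqref{eq:C} is much weaker, because $m$ and $g'$ may oscillate freely until $\gamma$ enters $A$.
\end{remark}

\section{On the Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first collect some facts on the uncontrolled process and represent $u$. We then construct a solution to \eqref{eq:main} and show that every solution equals $V$. The letter $C$ denotes a constant that may change from line to line, and $\cL:=\frac12\sigma^2\partial_{xx}+\mu\partial_x$.

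\subsection{The Reflected and the Absorbed Process}

Let $\varphi_\theta$ be the Gaussian density with mean $\mu\theta$ and variance $\sigma^2\theta$. The transition density of $Z$ killed at the origin is
\begin{equation}\label{eq:p}
p_\theta(x,y)=\varphi_\theta(y-x)\big(1-e^{-2xy/(\sigma^2\theta)}\big),\qquad x,y\geq0.
\end{equation}
For each $a>0$ there is $C_a$ such that
\begin{equation}\label{eq:pbound}
p_\theta(x,y)\leq C_a\,\theta^{-1/2}e^{-a|y-x|},\qquad 0<\theta\leq T.
\end{equation}
For $t\leq s\leq T$ define
\[
P_{t,s}\psi(x):=\E\bigg[\psi(R_s)-\int_t^sm\,dI^0\bigg],\qquad Q_{t,s}\psi(x):=\E\big[m(S)\one_{\{S\leq s\}}+\psi(Z_s)\one_{\{S>s\}}\big].
\]
Both operators preserve order, and $P_{t,r}P_{r,s}=P_{t,s}$.

\begin{lemma}\label{lem:PQ}
Let $t<s$, and let $\psi:\R_+\to\R$ be nondecreasing, left-continuous and of at most exponential growth. Then $x\mapsto\E[\psi(R_s)]$ is of class $C^1$, with derivative $\int p_{s-t}(x,y)\,\psi(dy)$. If $\psi$ is locally Lipschitz, then $(P_{t,s}\psi)'=Q_{t,s}\psi'$, and this function is continuous in $(t,x)\in[0,s)\times\R_+$.
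\end{lemma}

\begin{proof}
We indicate the starting level by a superscript. The variables $\Delta:=Z_s-x$ and $J:=\max_{t\leq r\leq s}(x-Z_r)$ do not depend on $x$, and $R^x_s=(x\vee J)+\Delta$. For $x_1<x_2$ and $y\geq0$ we obtain
\[
\Prob(R^{x_1}_s\leq y<R^{x_2}_s)=\Prob(x_1\leq y-\Delta<x_2,\ J\leq y-\Delta)=\int_{x_1}^{x_2}p_{s-t}(x,y)\,dx.
\]
Integration against $\psi(dy)$ gives the first claim, the continuity of the derivative being a consequence of \eqref{eq:pbound}.

As in \cite[Section 4.2]{FS}, a change of variable gives $\int_t^sm\,dI^0=\int_x^\infty m(S^y)\one_{\{S^y\leq s\}}\,dy$. The hitting time $S$ is continuous in law with respect to $(t,x)$, and $\Prob(S=s)=0$. The second claim follows.
\end{proof}

Set $u^0(t,x):=Q_{t,T}g'(x)=\E[\gamma(\zeta)]$. This function is continuous on $\cH$ and $u^0(t,0)=m(t)$. By \eqref{eq:pbound}, it grows at most exponentially in $x$, uniformly for $t$ in compact subsets of $[0,T)$. For a bounded Borel function $k$ set
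\[
\cG k(t,x):=\E\int_t^\rho k(r,Z_r)\,dr=\int_t^T\!\!\int_0^\infty p_{r-t}(x,y)k(r,y)\,dy\,dr .
\]
This function is continuous on $\cH$ as well.

We shall use the following standard fact. Let $v$ be continuous, and $k$ Borel and locally bounded, on $(0,T)\times(0,\infty)$. If $v(s,Z_s)+\int_t^sk(r,Z_r)\,dr$ is a local martingale on $[t,\rho)$ for every initial point, then
\begin{equation}\label{eq:distr}
(\partial_t+\cL)v=-k\quad\text{in the sense of distributions.}
\end{equation}
Indeed, by translation invariance the mollifications of $v$ and $k$ have the same property locally, and for them \eqref{eq:distr} follows from It\^o's formula.

\begin{lemma}\label{lem:N}
Let $\alpha$ be Borel on $\cH$, nondecreasing and left-continuous in $x$, with $0\leq\alpha(t,x)\leq x$. Put $\lambda(t,x):=h(t)(x-\alpha(t,x))$ and
\[
N^\alpha(t,x):=P_{t,T}g(x)+\E\int_t^T\lambda(r,R_r)\,dr .
\]
Then $N^\alpha$ is continuous on $[0,T]\times\R_+$, and $(\partial_t+\cL)N^\alpha=-\lambda$ in the sense of distributions on $(0,T)\times(0,\infty)$. The derivative $N^\alpha_x$ exists, is continuous on $\cH$, and is given by
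\begin{equation}\label{eq:Nx}
N^\alpha_x(t,x)=u^0(t,x)+\int_t^Th(r)\int p_{r-t}(x,y)\big(dy-\alpha(r,dy)\big)\,dr .
\end{equation}
In particular, $N^\alpha_x(t,0)=m(t)$ and $N^\alpha_x\leq u^0+T\|h\|_\infty$.
\end{lemma}

\begin{proof}
The variable $R_r$ depends continuously on $(t,x)$ and has no atoms for $r>t$, while $\alpha(r,\cdot)$ has at most countably many jumps. So $N^\alpha$ is continuous by dominated convergence. By the Markov property,
\[
N^\alpha(s,R_s)+\int_t^s\lambda(r,R_r)\,dr-\int_t^sm\,dI^0
\]
is a martingale. Before $\rho$ we have $R=Z$ and $I^0=0$, so \eqref{eq:distr} applies.

By \eqref{eq:pbound} and $0\leq\alpha(r,y)\leq y$, the inner integral in \eqref{eq:Nx} is bounded in absolute value by $Ce^x(r-t)^{-1/2}$. It is continuous in $(t,x)$ for $t<r$. Lemma \ref{lem:PQ} now gives \eqref{eq:Nx}, and uniform integrability in $r$ gives the continuity of $N^\alpha_x$.
\end{proof}

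\subsection{A Representation of the Optimal Stopping Value Function}

The next proposition is an early exercise premium formula with no restriction on the shape of $\cS$. Such formulas are classical (see El Karoui and Karatzas \cite{EK91}). We include a short proof by penalization, in the spirit of Bensoussan and Lions \cite{BL}.

\begin{proposition}\label{prop:u}
\begin{enumerate}[(a)]
\item Let $k\geq0$ be bounded and Borel, and let $v:=u^0+\cG k$. If $v\geq f$ on $\cH$ and $k=0$ a.e.\ on $\{v>f\}$, then $v=u$.
\item One has $u=u^0+\cG[h\one_{\cS}]$ on $\cH$.
\end{enumerate}
\end{proposition}

\begin{proof}
We extend any $v=u^0+\cG k$ to $t=T$ in such a way that $v(\rho,Z_\rho)=\gamma(\zeta)$. By the Markov property,
\begin{equation}\label{eq:mart}
v(s\wedge\rho,Z_{s\wedge\rho})+\int_t^{s\wedge\rho}k(r,Z_r)\,dr,\qquad t\leq s\leq T,
\end{equation}
is then a uniformly integrable martingale.

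(a) By optional sampling, $v(t,x)$ dominates the expected reward of every stopping time. Equality holds for the first entry time into the closed set $\{v=f\}$, capped at $T$, because $Z_r$ has a density.

(b) For $n\geq1$, the map $w\mapsto\cG[n(f-u^0-w)^+]$ is a contraction on bounded Borel functions for the norm $\sup e^{-2n(T-t)}|w(t,x)|$. Hence there is $v_n=u^0+\cG k_n$ with $k_n=n(f-v_n)^+$. Discount the martingale \eqref{eq:mart} at rate $n$, and use $nv_n+k_n\geq nf$ and $\gamma(\zeta)\geq f(\rho)$. This gives
\begin{align*}
v_n(t,x)&\geq\E\bigg[e^{-n(\rho-t)}f(\rho)+\int_t^\rho ne^{-n(r-t)}f(r)\,dr\bigg]\\
&=f(t)+\E\int_t^\rho e^{-n(r-t)}f'(r)\,dr\geq f(t)-\frac{\|h\|_\infty}{n}.
\end{align*}
Thus $0\leq k_n\leq\|h\|_\infty$. Along a subsequence, $k_n$ converges weakly$^*$ in $L^\infty$ to some $k\geq0$. Then $v_n\to v:=u^0+\cG k$ pointwise, and $v\geq f$. On $\{v>f\}$ we have $k_n\to0$ pointwise, so $k=0$ a.e.\ there. By (a), $v=u$.

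It remains to identify $k$ on $\cS$. By \eqref{eq:distr}, $(\partial_t+\cL)u=-k$. The interior $L^2$ estimates for the heat equation \cite[Chapter VII]{Lieb} show that $u_t$, $u_x$ and $u_{xx}$ are locally square integrable. The derivatives of a Sobolev function vanish a.e.\ on its zero set. Applying this to $u-f$ and then to $u_x$, we get $u_t=f'$ and $u_x=u_{xx}=0$ a.e.\ on $\cS$. Hence $k=-f'$ a.e.\ on $\cS$. Since $k\geq0$, this means that $k=h$ a.e.\ on $\cS$.
\end{proof}

In particular, $u$ is continuous on $\cH$, $u\geq f$, and $u(t,\cdot)\geq Q_{t,s}u(s,\cdot)$ for $t<s\leq T$.

\subsection{Solving the Integral Equation}\label{sec:construct}

For a continuous function $\psi$ on $\R_+$ put
\[
M_t\psi(x):=\max_{0\leq y\leq x}\big\{\psi(y)+f(t)(x-y)\big\}.
\]
Thus $M_t\psi(x)-f(t)x$ is the running maximum of $\psi(x)-f(t)x$. If $\psi\in C^1$, then $M_t\psi$ is nondecreasing and locally Lipschitz. On $(0,\infty)$ we always use the following version of its derivative:
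\begin{equation}\label{eq:version}
(M_t\psi)'(x):=\begin{cases}\psi'(x)&\text{if }M_t\psi(x)=\psi(x),\\ f(t)&\text{otherwise.}\end{cases}
\end{equation}
This version is everywhere at least $f(t)$.

For a partition $\pi=\{t=t_0<\dots<t_n=T\}$ define
\[
V^\pi:=M_{t_0}P_{t_0,t_1}M_{t_1}P_{t_1,t_2}\cdots M_{t_{n-1}}P_{t_{n-1},t_n}g,
\]
with $V^{\{T\}}:=g$. Lemma \ref{lem:PQ}, \eqref{eq:version} and backward induction give
\begin{equation}\label{eq:Vpi}
f(t)\leq(V^\pi)'\leq u(t,\cdot).
\end{equation}
The function $V^\pi$ is the reward of the admissible policy which pays only at $t_0,\dots,t_{n-1}$, each time down to the smallest maximizer in the definition of $M_{t_j}$. In particular, $V^\pi\leq V(t,\cdot)<\infty$. Since $M_s\psi\geq\psi$, the function $V^\pi$ increases when $\pi$ is refined. We set
\[
\oV(t,x):=\sup_\pi V^\pi(x),\qquad \hV(t,x):=\oV(t,x)-f(t)x.
\]
The family $(V^\pi)$ is directed upwards and, by \eqref{eq:Vpi}, locally equi-Lipschitz. So for each $t$ there is a sequence of partitions along which $V^\pi\uparrow\oV(t,\cdot)$. It follows that $\oV(t,\cdot)$ is locally Lipschitz and
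\begin{equation}\label{eq:Vbarx}
f(t)\leq\oV_x(t,\cdot)\leq u(t,\cdot)\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:dpp}
For $t<s\leq T$ one has
\begin{align}
\oV(t,\cdot)&\geq M_tP_{t,s}\oV(s,\cdot),\label{eq:lower}\\
\oV(t,x)&\leq P_{t,s}\oV(s,\cdot)(x)+\sup_D\E\bigg[\int_t^sh(r)(R_r-X_r)\,dr-\big(\hV(s,R_s)-\hV(s,X_s)\big)\bigg].\label{eq:upper}
\end{align}
Consequently,
\begin{equation}\label{eq:sandwich}
0\leq\oV(t,x)-P_{t,s}\oV(s,\cdot)(x)\leq C(1+x)\int_t^sh(r)\,dr,
\end{equation}
and $\oV\in\cM$.
\end{lemma}

\begin{proof}
If $\pi'$ is a partition of $[s,T]$, then $\oV(t,\cdot)\geq M_tP_{t,s}V^{\pi'}$. Monotone convergence gives \eqref{eq:lower}.

In the definition of $\oV(t,x)$ we may restrict to partitions $\pi$ containing $s$. For the policy associated to such a $\pi$,
\[
V^\pi(x)=\E\big[Y_s+V^{\pi\cap[s,T]}(X_s)\big]\leq\E\big[Y_s+\oV(s,X_s)\big].
\]
Inserting \eqref{eq:Y} and dropping its last term yields \eqref{eq:upper}. Since $\hV(s,\cdot)$ is nondecreasing and $0\leq X\leq R$, we obtain \eqref{eq:sandwich}. The case $s=T$ shows that $\oV$ grows at most exponentially, uniformly in time, so all the expectations above are well defined.

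For $s\leq T'<T$, \eqref{eq:Vbarx} gives $|P_{t,s}\oV(s,\cdot)(x)-\oV(s,x)|\leq Ce^{Cx}\sqrt{s-t}$, with $C$ depending on $T'$. Together with \eqref{eq:Vbarx} and \eqref{eq:sandwich}, this proves continuity on $\cH$. Continuity at $t=T$ follows from \eqref{eq:sandwich} with $s=T$.
\end{proof}

We now compute the rate hidden in \eqref{eq:sandwich}. For $0<\delta\leq r\leq T$ let
\[
\lambda_\delta(r,x):=\frac1\delta\Big(\oV(r-\delta,x)-P_{r-\delta,r}\oV(r,\cdot)(x)\Big)\in\big[0,C(1+x)\big].
\]

\begin{lemma}\label{lem:rate}
Let $r\in(0,T)$. For all $x>0$ outside a countable set,
\[
\lim_{\delta\downarrow0,\ x'\to x}\lambda_\delta(r,x')=h(r)\big(x-\beta_{\oV}(r,x)\big).
\]
\end{lemma}

\begin{proof}
Write $a:=\beta_{\oV}(r,x)$. Unless stated otherwise, all processes start from $(r-\delta,x')$.

\textbf{Step 1.} We bound the upper limit, for every $x$. Fix $\varepsilon>0$. If $a\geq\varepsilon$, then $\hV(r,a-\varepsilon)<\hV(r,x)$ by the definition of $a$. By continuity and monotonicity there are $\varepsilon'\in(0,\varepsilon)$ and $c>0$ such that
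\[
\hV(r,y_2)-\hV(r,y_1)\geq c\qquad\text{whenever }0\leq y_1\leq a-\varepsilon\text{ and }y_2\geq(x-\varepsilon')^+ .
\]
If $a<\varepsilon$, this statement is void.

Let $|x'-x|\leq\varepsilon'/2$, and let $A_\delta$ be the event that $\osc_{[r-\delta,r]}Z\leq\varepsilon'/2$. Given $D$, let
\[
\Theta:=\int_{r-\delta}^rh(s)(R_s-X_s)\,ds-\big(\hV(r,R_r)-\hV(r,X_r)\big).
\]
On $A_\delta$ we have $|R_s-x|\leq\varepsilon'$ for all $s\in[r-\delta,r]$, and there are two cases.
\begin{itemize}
\item If $X_r\leq a-\varepsilon$, then $\Theta\leq\delta\|h\|_\infty(x+\varepsilon)-c$. This is negative for small $\delta$.
\item If $X_r>a-\varepsilon$, then Lemma \ref{lem:comp} gives $X_s\geq a-2\varepsilon$ for all $s\in[r-\delta,r]$. Hence $\Theta\leq(x-a+3\varepsilon)\int_{r-\delta}^rh(s)\,ds$.
\end{itemize}
Off $A_\delta$ we have $\Theta\leq\delta\|h\|_\infty\sup_{[r-\delta,r]}R$, and $\E[\one_{A_\delta^c}\sup_{[r-\delta,r]}R]\to0$. None of these bounds depends on $D$. By \eqref{eq:upper}, $\limsup\lambda_\delta(r,x')\leq h(r)(x-a+3\varepsilon)$, and $\varepsilon$ is arbitrary.

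\textbf{Step 2.} We bound the lower limit. Since $\lambda_\delta\geq0$, we may assume $a<x$ and $f'(r)<0$. We discard the countably many right endpoints of the maximal nondegenerate intervals on which $\hV(r,\cdot)$ is constant. Then $\hV(r,\cdot)$ is constant on some $[a,a']$ with $a'>x$. Fix $y\in(a,x)$. For $x'$ close to $x$, \eqref{eq:lower} gives
\[
\oV(r-\delta,x')\geq f(r-\delta)(x'-y)+P_{r-\delta,r}\oV(r,\cdot)(y).
\]
Outside an event of probability at most $Ce^{-1/(C\delta)}$, the processes $Z$ started from $x'$ and from $y$ both stay in $(a,a')$ up to time $r$. In that case neither is reflected. By the Cauchy--Schwarz inequality,
\[
P_{r-\delta,r}\oV(r,\cdot)(x')-P_{r-\delta,r}\oV(r,\cdot)(y)=f(r)(x'-y)+o(\delta).
\]
Subtracting, we find $\liminf\lambda_\delta(r,x')\geq-f'(r)(x-y)$. Now let $y\downarrow a$.
\end{proof}

\begin{proposition}\label{prop:exist}
The function $\oV$ solves \eqref{eq:main}.
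\end{proposition}

\begin{proof}
Fix $(t,x)$ and put $\Phi(r):=P_{t,r}\oV(r,\cdot)(x)$ for $r\in[t,T]$. The flow property of $P$ gives
\[
\Phi(r-\delta)-\Phi(r)=\delta\,\E\big[\lambda_\delta(r,R_{r-\delta})\big],\qquad t\leq r-\delta<r\leq T.
\]
Hence $\Phi$ is Lipschitz. For $r\in(t,T)$, the law of $R_r$ has no atoms and $R_{r-\delta}\to R_r$. By Lemma \ref{lem:rate} and dominated convergence, the left derivative of $\Phi$ at $r$ equals $-h(r)\E[R_r-\beta_{\oV}(r,R_r)]$. Integrating from $t$ to $T$ gives \eqref{eq:main}, because $\Phi(t)=\oV(t,x)$ and $\Phi(T)=P_{t,T}g(x)$.
\end{proof}

\subsection{Verification}

The source term in \eqref{eq:main} may be discontinuous. To use It\^o's formula we need the following one-dimensional case of Krylov's estimate \cite{Kry}, of which Appendix \ref{app:occ} gives a direct proof.

\begin{lemma}\label{lem:occ}
Let $D$ be a dividend process and let $A\subset\cH$ be a Borel set of zero Lebesgue measure. Then $\int_t^T\one_A(r,X_r)\,dr=0$ a.s.
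\end{lemma}

Let $\phi\in\cM$ be any solution to \eqref{eq:main}. Then $\phi=N^\alpha$ with $\alpha=\beta_\phi$, so Lemma \ref{lem:N} applies to $\phi$. With $\lambda(t,x):=h(t)(x-\beta_\phi(t,x))$ and the notation \eqref{eq:theta}, define the \emph{loss} of a dividend process by
\begin{equation}\label{eq:loss}
\Lambda_s(D):=\int_t^s\lambda(r,X_r)\,dr+\int_0^{D_s}\big(\phi_x(\theta_a,\xi_a)-f(\theta_a)\big)\,da .
\end{equation}
Both integrands are nonnegative.

\begin{proposition}\label{prop:verif}
For every admissible $D$ one has $\mathcal J(D;t,x)=\phi(t,x)-\E[\Lambda_{T-}(D)]$. Every dividend process with $\Lambda_{T-}(D)=0$ a.s.\ is admissible.
\end{proposition}

\begin{proof}
Let $\chi$ be a smooth probability density with compact support in $(0,1)^2$. Put
\[
\phi^\varepsilon(r,y):=\iint\phi(r+\varepsilon z_1,y+\varepsilon z_2)\chi(z_1,z_2)\,dz_1\,dz_2,
\]
and define $\lambda^\varepsilon$ in the same way. Fix $s<T$ and let $\varepsilon<T-s$. By Lemma \ref{lem:N}, $(\partial_t+\cL)\phi^\varepsilon=-\lambda^\varepsilon$ on $[t,s]\times\R_+$. For any dividend process, It\^o's formula gives
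\begin{align*}
\phi^\varepsilon(s,X_s)=\phi^\varepsilon(t,x)&-\int_t^s\lambda^\varepsilon(r,X_r)\,dr+\sigma\int_t^s\phi^\varepsilon_x(r,X_r)\,dW_r\\
&+\int_t^s\phi^\varepsilon_x(r,0)\,dI_r-\int_0^{D_s}\phi^\varepsilon_x(\theta_a,\xi_a)\,da,
\end{align*}
where the last integral collects the continuous part and the jumps of $D$.

As $\varepsilon\downarrow0$, $\phi^\varepsilon\to\phi$ and $\phi^\varepsilon_x\to\phi_x$ locally uniformly on $[t,s]\times\R_+$, while $\lambda^\varepsilon\to\lambda$ a.e.\ and locally boundedly. We pass to the limit with the help of Lemma \ref{lem:occ}. Using $\phi_x(r,0)=m(r)$ and $\int_{[t,s)}f\,dD=\int_0^{D_s}f(\theta_a)\,da$, we obtain
\[
Y_s+\phi(s,X_s)=\phi(t,x)+\sigma\int_t^s\phi_x(r,X_r)\,dW_r-\Lambda_s(D).
\]
The stochastic integral has mean zero, since $0\leq\phi_x\leq u^0+T\|h\|_\infty$ and $X\leq R$.

By \eqref{eq:Y}, the left-hand side equals $H_s-\int_t^s(m-f)\,d(I-I^0)$, where $\sup_{s<T}|H_s|$ is integrable. Therefore
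\[
\E[H_s]-\E\int_t^s(m-f)\,d(I-I^0)=\phi(t,x)-\E[\Lambda_s(D)].
\]
If $D$ is admissible, we let $s\uparrow T$, using dominated convergence for $H$ and monotone convergence for the other two terms. This proves the first claim. If instead $\Lambda_{T-}(D)=0$, the same identity and $\min(m-f)>0$ give $\E[I_{T-}]<\infty$. Since $D\leq R+I$, the process $D$ is admissible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) and (b). Let $\phi\in\cM$ solve \eqref{eq:main} and let $K:=\{(t,x)\in\cH:\beta_\phi(t,x)=x\}$. This set is Borel, and its sections are closed under increasing limits by the left-continuity of $\beta_\phi$. It contains the relatively open set $\{\phi_x>f\}$, which contains $[0,T)\times\{0\}$ because $m>f$. So $K$ is a retention set and $\{\phi_x>f\}\subset K^\circ$.

By Proposition \ref{prop:system}, both integrands in \eqref{eq:loss} vanish a.e.\ for $D=D^K$. Proposition \ref{prop:verif} shows that $D^K$ is admissible and that $\mathcal J(D;t,x)\leq\phi(t,x)=\mathcal J(D^K;t,x)$ for every admissible $D$. Thus $\phi=V$ and $D^K$ is optimal. A solution exists by Proposition \ref{prop:exist}, so $V=\oV$. The properties of $V_x$ follow from Lemma \ref{lem:N} and \eqref{eq:Vbarx}.

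From now on we write $\beta:=\beta_V$ and take $\phi=V$ in \eqref{eq:loss}. By \eqref{eq:beta}, $\beta(t,x)$ is the largest point of $K^\star(t)\cap[0,x]$. In particular, $K^\star(t)$ is the range of $\beta(t,\cdot)$, and it is an interval if and only if $\beta(t,x)=x\wedge b(t)$ for all $x$.

\smallskip
(c) Every positive point of $K^\star(t)$ is a limit from the left of points at which $V_x(t,\cdot)>f(t)$. Hence $b(t)=\sup\{x:V_x(t,x)>f(t)\}$, which is positive and lower semicontinuous.

Suppose that $f'>0$ on an interval $[r,s]$ with $r<s<T$. Then \eqref{eq:sandwich} and Lemma \ref{lem:PQ} give $V_x(r,\cdot)=Q_{r,s}V_x(s,\cdot)>f(r)$, so that $b(r)=\infty$. Under the hypothesis of (c) we therefore have $h=-f'$ on $[t,T]$. Integrating $\int f'(s)R_s\,ds$ by parts in \eqref{eq:main}, we get
\[
V(t,x)-f(t)x=\mu\int_t^Tf\,ds+\E\bigg[g(R_T)-f(T)R_T+\int_t^Tf'(s)\beta(s,R_s)\,ds-\int_t^T(m-f)\,dI^0\bigg].
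\]
The left-hand side is constant for $x\geq b(t)$. As $x\uparrow\infty$, we have $R_s\uparrow\infty$, $\beta(s,R_s)\uparrow b(s)$ and $\E[I^0_T]\to0$. Monotone convergence gives \eqref{eq:Vb}.

\smallskip
(d) \emph{(i) implies (ii) and (iv).} In the sense of distributions, $(\partial_t+\cL)V=-\lambda$ and $(\partial_t+\cL)u=-h\one_\cS$. If $V_x=u$, then $\partial_x\lambda=h\one_\cS$. So for a.e.\ $t$ with $h(t)>0$, the monotone function $\beta(t,\cdot)$ has distributional derivative $1-\one_\cS(t,\cdot)$ on $(0,\infty)$. As $0\leq\beta(t,x)\leq x$, it is continuous on $\R_+$, and its range $K^\star(t)$ is an interval. This is (iv). Differentiating $\beta(t,x)=x\wedge b(t)$ gives (ii) with $c=b$.

\emph{(ii) implies (i).} Let $\alpha(t,x):=x\wedge c(t)$ and $N:=N^\alpha$. By \eqref{eq:Nx} and Proposition \ref{prop:u}-(b),
\[
N_x=u^0+\cG\big[h\one_{\{x\geq c(t)\}}\big]=u\geq f,
\]
so $N\in\cM$. For a.e.\ $t$ with $h(t)>0$, we have $N_x(t,\cdot)>f(t)$ a.e.\ on $(0,c(t))$ and $N_x(t,\cdot)=f(t)$ a.e.\ on $(c(t),\infty)$. For such $t$, $\beta_N(t,\cdot)=\alpha(t,\cdot)$. Hence $N$ solves \eqref{eq:main}, and $N=V$ by (a).

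\emph{(iv) implies (i) and (iii).} Under (iv), $\lambda(t,x)=h(t)(x-b(t))^+$ for a.e.\ $t$ and all $x$. By \eqref{eq:Nx}, $V_x=u^0+\cG k$ with $k=h\one_{\{x>b(t)\}}$. Since $V_x\geq f$ and $k$ vanishes on $\{V_x>f\}$, Proposition \ref{prop:u}-(a) gives $V_x=u$. Moreover, $\lambda(t,\cdot)$ vanishes on $[0,b(t)]$ for a.e.\ $t$, and $\{V_x>f\}$ lies in the interior of $\{x\leq b(t)\}$. By Propositions \ref{prop:system} and \ref{prop:verif}, $D^b$ has zero loss, and so it is admissible and optimal.

\emph{(iii) implies (iv).} Let $D^c$ be optimal for every initial point. Its loss then vanishes a.s. Start inside a rectangle whose closure lies in the open set $\{0<x<c(t)\}$. Until the exit from the rectangle $X=Z$, and the killed process has a positive density. It follows that $\lambda=0$ a.e.\ on $\{x<c(t)\}$. For a.e.\ $t$ with $h(t)>0$, left-continuity then gives $\beta(t,x)=x$ for all $x\leq c(t)$.

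By the Lebesgue density theorem, a.e.\ $t$ with $c(t)<\infty$ satisfies $\essinf_{(t,t+\delta)}c\leq c(t)$ for all small $\delta>0$. Start from such a time $t$ and from any $x>c(t)$. Then $D^c_{t+}\geq x-c(t)$, so $(\theta_a,\xi_a)=(t,x-a)$ for $a<x-c(t)$. The second term in \eqref{eq:loss} vanishes, and therefore $V_x(t,\cdot)=f(t)$ on $[c(t),x]$. Hence $\beta(t,x)=x\wedge c(t)$ for all $x$ and for a.e.\ $t$ with $h(t)>0$. This is (iv).
\end{proof}

\begin{remark}
The null set in (ii) cannot be dropped, and optimal policies need not be unique. Take $\mu=0$, $\sigma=1$, $f(t)=T+1-t$, $m=f+1$ and $g'(x)=1+(x-1)^2$. Then $u=u^0=f(t)+(x-1)^2$ and $\cS=\{x=1\}$. So (ii) holds with $c\equiv\infty$ and $V_x=u$, although no section of $\cS$ is a half-line. From any $x\leq1$, both paying nothing and reflecting at the level $1$ have zero loss.
\end{remark}

\begin{remark}
If $V\in C^{1,2}((0,T)\times(0,\infty))$, then $\lambda$ agrees a.e.\ with a continuous function, which forces (iv). So whenever (i)--(iv) fail, $V$ is not a classical solution to the dynamic programming equation.
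\end{remark}

\section{Verifying the Barrier Condition:\\ Proof of Theorem \ref{thm:data} and a Case Study}\label{sec:data}

\subsection{Counting Upcrossings}

Fix $t<T$ and $\ell\in\R$. For $s\in[t,T]$ and a function $\psi$ on $(0,\infty)$, define a function on $[t,\infty)$ by
\[
[\psi]_s(r):=\begin{cases}m(r),&t\leq r\leq s,\\ \psi(r-s),&r>s.\end{cases}
\]
Thus $[g']_T=\gamma|_{[t,\infty)}$. We show that neither of the two operations used in Section \ref{sec:construct} creates upcrossings.

\begin{lemma}\label{lem:sturm}
Let $t\leq s<s'\leq T$.
\begin{enumerate}[(a)]
\item If $\psi\geq0$ is Borel and locally bounded, and $\int_0^x\psi$ grows at most exponentially, then $U_\ell([Q_{s,s'}\psi]_s)\leq U_\ell([\psi]_{s'})$.
\item If $\psi\in C^1(\R_+)$, then $U_\ell([(M_s\psi)']_s)\leq U_\ell([\psi']_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we take points $r_1<\dots<r_{2n}$ that realize $n$ upcrossings of the function on the left. We then produce such points for the function on the right.

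(a) We keep the points $r_i\leq s$. Put $w(q,y):=Q_{q,s'}\psi(y)$ for $q\in[s,s']$. For a point $r_i=s+x_i$ with $x_i>0$, start $Z$ from $(s,x_i)$ and let $\rho':=S\wedge s'$. The process $w(q\wedge\rho',Z_{q\wedge\rho'})$ is a uniformly integrable martingale with terminal value $[\psi]_{s'}(\rho'+Z_{\rho'})$. It is a.s.\ continuous, on $[s,s')$ by Lemma \ref{lem:PQ} and at $s'$ by martingale convergence. It does not start at $\ell$, so by optional sampling it avoids $\ell$ on $[s,s']$ with positive probability.

We may therefore select one continuous path $z^i$ from $(s,x_i)$, with exit time $\rho_i$, along which $w-\ell$ keeps a strict sign on $[s,\rho_i]$. Consecutive paths carry opposite signs, so they never meet. Hence $z^i<z^{i+1}$ on $[s,\rho_i\wedge\rho_{i+1}]$. It follows that either $\rho_i<\rho_{i+1}$ and $z^i(\rho_i)=0$, or $\rho_i=\rho_{i+1}=s'$ and $z^i(s')<z^{i+1}(s')$. The points $\rho_i+z^i(\rho_i)$ thus exceed $s$ and increase strictly with $i$. At these points $[\psi]_{s'}-\ell$ has the required signs.

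(b) Suppose first that $\ell<f(s)$. Then $[(M_s\psi)']_s>\ell$ on $[s,\infty)$, so $r_{2n-1}<s$. Since $m(s)>\ell$, we may replace $r_{2n}$ by $r_{2n}\wedge s$, and all points then lie in $[t,s]$.

Suppose now that $\ell\geq f(s)$. We keep the points $r_i\leq s$, and also the points $s+x$ with $M_s\psi(x)=\psi(x)$. By \eqref{eq:version}, these include all points at which the value exceeds $\ell$. Any remaining point $s+x$ has value $f(s)<\ell$, and $x$ lies in a component $(a,a')$ of the open set $\{M_s\psi>\psi\}$. As $\psi(x)-f(s)x<\psi(a)-f(s)a$, there is $x'\in(a,x)$ with $\psi'(x')<f(s)<\ell$. We move $s+x$ to $s+x'$. The preceding point, if there is one, has value above $\ell$ and so does not lie in $(s+a,s+x)$. The order of the points is therefore preserved.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:data}}]
(a) Lemmas \ref{lem:PQ} and \ref{lem:sturm}, applied at each step of a partition $\pi$ of $[t,T]$, give
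\[
U_\ell\big((V^\pi)'\big)\leq U_\ell\big(\gamma|_{[t,\infty)}\big).
\]
Suppose that the continuous function $V_x(t,\cdot)$ has $n$ upcrossings of $\ell$. Then there are $2n$ disjoint consecutive intervals over which the mean slope of $V(t,\cdot)$ is alternately below and above $\ell$. Since $V=\oV$, the same is true of $V^\pi$ for a suitable $\pi$. So $(V^\pi)'$ has $n$ upcrossings, which proves the first claim. If there are at least $n+1$ bands at time $t$, then $V_x(t,\cdot)$ has $n$ upcrossings of every level slightly above $f(t)$. This gives \eqref{eq:bands}.

\smallskip
(b) Assume \eqref{eq:C}, and let $t\in(0,T)$ satisfy $f'(t)<0$. Every level $\ell$ slightly above $f(t)$ equals $f(t')$ for some $t'<t$. By \eqref{eq:C}, $U_\ell(\gamma|_{[t,\infty)})=0$ for such $\ell$. Hence $B(t)=1$, so $K^\star(t)$ is an interval, and (iv) holds.

Assume now that $\gamma(r_1)<f(t)<\gamma(r_2)$ for some $t<r_1<r_2$, and fix $\mu<0$. The function $\gamma$ is left-continuous, and it is continuous except possibly at $T$. We may therefore assume that $r_1,r_2\neq T$. Put $s_1:=r_1\wedge T$, so that $f(s_1)\leq\gamma(r_1)<f(t)$. Let $t_0$ be the last time in $[t,s_1]$ at which $f$ equals $f(t)$. Then $t_0<s_1$ and $f<f(t_0)$ on $(t_0,s_1]$.

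As $\sigma\to0$, the variable $\zeta$ for the initial point $(s,x)$ converges in probability, locally uniformly in $(s,x)$, to
\[
\zeta_0(s,x):=\begin{cases}s+x/|\mu|,&x\leq|\mu|(T-s),\\ T+x-|\mu|(T-s),&x>|\mu|(T-s).\end{cases}
\]
Choose $0<x_1<x_2$ with $\zeta_0(t_0,x_i)=r_i$. Then choose $t_1\in(t_0,s_1)$ such that $\zeta_0(s,x_2)\neq T$ and $\gamma(\zeta_0(s,x_2))>f(s)$ for all $s\in[t_0,t_1]$. Since $\gamma\geq0$, for all small $\sigma$ we have
\[
u(s,x_2)\geq u^0(s,x_2)>f(s),\qquad s\in[t_0,t_1].
\]

Suppose that (ii) holds for such a $\sigma$. As $u$ is continuous, $c(s)>x_2$ for a.e.\ $s\in[t_0,t_1]$ with $h(s)>0$. Hence $h\one_\cS=0$ a.e.\ on the rectangle $[t_0,t_1)\times(0,x_2)$. Start from $(t_0,x_1)$ and let $\tau$ be the exit time of $(s,Z_s)$ from this rectangle. By \eqref{eq:mart}, \eqref{eq:u} and the strong Markov property,
\begin{equation}\label{eq:contra}
f(t_0)\leq u(t_0,x_1)=\E[u(\tau,Z_\tau)]\leq\E\Big[\gamma(\zeta)\vee\max_{[\tau,\rho]}f\Big].
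\end{equation}
As $\sigma\to0$, $(\tau,\rho,\zeta)\to(t_1,s_1,r_1)$ in probability. The function $\gamma$ is locally bounded, and
\[
\E\big[\gamma(\zeta)\one_{\{\zeta>T+x_1+1\}}\big]\leq\int_{x_1+1}^\infty\varphi_{T-t_0}(y-x_1)\,g'(y)\,dy\longrightarrow0
\]
by dominated convergence. So the right-hand side of \eqref{eq:contra} tends to $\gamma(r_1)\vee\max_{[t_1,s_1]}f<f(t_0)$. Therefore \eqref{eq:contra} is false, and (ii) fails, for all sufficiently small $\sigma$.
\end{proof}

\subsection{A Case Study with Discounted Constant Profits}

Let $f(t)=\eta e^{-\mathsf rt}$ with $\eta,\mathsf r>0$. Consider first the linear liquidation value $g(x)=f(T)x$ of \cite[Section 5]{FS}, together with an arbitrary continuous cost $m>f$. By Remark \ref{rem:C} and Theorem \ref{thm:data}, a barrier policy is optimal for all $(\mu,\sigma)$ if and only if $m$ is nonincreasing after the first time, if any, at which it drops below $\eta$. Thus an anticipated rise in financing costs can by itself destroy the identity $V_x=u$.

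We now take the cost $m$ of \cite[Section 5]{FS} and add to $g$ a bonus that is earned in $n$ stages. The next result shows that \eqref{eq:bands} is sharp, and that $V_x=u$ can fail whatever the drift and the volatility.

\begin{proposition}
Let $n\geq1$ and $\kappa>\eta$, and take
\[
m(t)=\kappa e^{-\mathsf rt},\qquad g(0)=0,\qquad g'(x)=f(T)+\sum_{i=1}^n\big(1-|x-3i|\big)^+ .
\]
For all $\mu\in\R$ and $\sigma>0$ there is $t_0<T$ such that $B(t)=n+1$ and $K^\star(t)$ is disconnected for all $t\in(t_0,T)$. In particular, statements (i)--(iv) of Theorem \ref{thm:main} fail.
\end{proposition}

\begin{proof}
The profile $\gamma$ has at most $n$ upcrossings of any level, so $B(t)\leq n+1$.

By \eqref{eq:Nx} and Proposition \ref{prop:u}-(b), both $V_x(t,\cdot)$ and $u(t,\cdot)$ converge to $g'$ as $t\uparrow T$, locally uniformly on $(0,\infty)$. Put $x_i:=3i-\frac32$, and note that $g'=f(T)$ on $[x_i-\frac12,x_i+\frac12]$. Choose $\varepsilon>0$ with $\varepsilon(\sigma^2+|\mu|/2)\leq\min h$. Then choose $t_0<T$ such that, for $t\in(t_0,T)$ and $1\leq i\leq n$,
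\[
V_x(t,3i)>f(t),\qquad u(t,\cdot)-f(t)\leq\frac{\varepsilon}{16}\quad\text{on }\big[x_i-\tfrac12,x_i+\tfrac12\big].
\]

Start from $(t,y)$ with $t\in(t_0,T)$ and $|y-x_i|\leq\frac14$. Let $\tau$ be the first time $s$ at which $(s,Z_s)\in\cS$, or $|Z_s-y|=\frac14$, or $s=T$. In each case $u(\tau,Z_\tau)-f(\tau)\leq\varepsilon(Z_\tau-y)^2$. By \eqref{eq:mart} and It\^o's formula,
\[
u(t,y)-f(t)=\E\bigg[u(\tau,Z_\tau)-f(\tau)-\int_t^\tau h\,ds\bigg]\leq\E\int_t^\tau\Big(\varepsilon\big(\sigma^2+\tfrac12|\mu|\big)-h(s)\Big)\,ds\leq0 .
\]
Since $f\leq V_x\leq u$, we get $V_x(t,\cdot)=f(t)$ on each interval $[x_i-\frac14,x_i+\frac14]$. These intervals separate the points $0,3,\dots,3n$, at which $V_x(t,\cdot)>f(t)$. Hence $B(t)\geq n+1$. Moreover, $K^\star(t)$ contains $0$ and $3$ but not $x_1$.
\end{proof}

\appendix

\section{Technical Proofs}

\subsection{Proof of Proposition \ref{prop:system}}\label{app:system}

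Write $\Psi:=\Psi^K$. Given a continuous path $y$, call $d$ \emph{feasible} if it is real-valued, nondecreasing and left-continuous, $d_t=0$, and $(y_s-d_s)^+\in K(s)$ for a.e.\ $s$.

\textbf{Step 1.} \emph{There is a least feasible function.} Since $0\in K(s)$, the function $d_s=\max_{[t,s]}y^+$, $s>t$, is feasible. The minimum of two feasible functions is feasible. So there is a decreasing sequence of feasible functions $d^n$ that converges, at every rational time, to the infimum over all feasible functions. The sections of $K$ are closed under increasing limits, so $\lim_nd^n$ satisfies the constraint for a.e.\ $s$. Its left-continuous version differs from it at countably many times at most. This version is feasible and lies below every feasible function. It is $\Psi(y)$.

\textbf{Step 2.} \emph{$\Psi$ is causal and measurable.} A function that is feasible on $[t,s]$ extends to a feasible function on $[t,T)$, by setting $d_r:=d_s\vee\max_{[t,r]}y$ for $r>s$. Hence the restriction of $\Psi(y)$ to $[t,s]$ is the least function feasible on $[t,s]$, and it depends only on $y|_{[t,s]}$.

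Code $d$ by its values at rational times. For $a\in\R$, the set of pairs $(y,d)$ on $[t,s]$ with $d$ feasible and $d_s<a$ is Borel, by Fubini's theorem. Its projection $\{y:\Psi(y)_s<a\}$ is analytic, and so universally measurable \cite[Theorem 21.10]{Kech}. Because the filtration is complete, $\Psi$ maps continuous adapted processes to adapted processes.

\textbf{Step 3.} \emph{$\Psi$ acts only outside $K^\circ$.} Let $d:=\Psi(y)$, $0\leq a<d_{T-}$ and $\theta:=\inf\{s:d_s>a\}$. We claim that
\begin{equation}\label{eq:off}
\big(\theta,(y_\theta-a)^+\big)\notin K^\circ .
\end{equation}
Otherwise, $(y_s-a)^+\in K(s)$ for all $s$ in some interval $(\theta,\theta+\varepsilon]$. Replacing $d$ by $a$ on this interval would give a smaller feasible function, which is impossible.

\textbf{Step 4.} \emph{Solving \eqref{eq:system}.} Fix $T'\in(t,T)$, and choose $\varepsilon>0$ with $[t,T']\times[0,2\varepsilon]\subset K^\circ$. Put $\tau_0:=t$ and
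\[
\tau_{j+1}:=\inf\{s>\tau_j:|Z_s-Z_{\tau_j}|=\varepsilon/2\}\wedge T' .
\]
Then $\tau_j=T'$ for large $j$, and the oscillation of $Z$ on $[\tau_j,\tau_{j+1}]$ is at most $\varepsilon$. Suppose that \eqref{eq:system} has a unique solution on $[t,\tau_j]$; this makes sense by Step 2. We extend it uniquely to $[t,\tau_{j+1}]$.

Let first $X_{\tau_j}\leq\varepsilon$. By the pathwise bound of Lemma \ref{lem:comp}, any solution satisfies $X\leq2\varepsilon$ on $[\tau_j,\tau_{j+1}]$. So $D$ is constant there by \eqref{eq:off}, and $I$ is determined by the second equation. Conversely, this choice gives a continuous $I$ and $X\leq2\varepsilon$. The resulting $D$ is feasible for $Z+I$. It is the least feasible function, because it is the least one on $[t,\tau_j]$ and is constant afterwards.

Let now $X_{\tau_j}>\varepsilon$. Take any continuous nondecreasing continuation of $I$, and put $y:=Z+I$, $D:=\Psi(y)$ and $X:=y-D$. Let $s\in[\tau_j,\tau_{j+1}]$. If $D_s=D_{\tau_j}$, then $X_s>\varepsilon/2$. Otherwise, each $a\in[D_{\tau_j},D_s)$ has $\theta_a\in[\tau_j,s)$, and \eqref{eq:off} gives
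\[
y_s-a\geq y_{\theta_a}-a-\varepsilon>\varepsilon .
\]
Letting $a\uparrow D_s$ we get $X_s\geq\varepsilon$. Thus $X\geq\varepsilon/2$ on $[\tau_j,\tau_{j+1}]$. The second equation in \eqref{eq:system} therefore holds on this interval if and only if $I$ is constant there. This choice gives the unique extension.

The $\tau_j$ are stopping times, so Step 2 and induction show that $(D,I)$ is adapted. Since $T'$ is arbitrary, we obtain a unique solution on $[t,T)$. As $X\geq0$ and $I$ is continuous, $D_{s+}-D_s=X_s-X_{s+}\leq X_s$, so $D$ is a dividend process. The last two claims of the proposition follow from feasibility and \eqref{eq:off}. \qed

\subsection{Proof of Lemma \ref{lem:occ}}\label{app:occ}

Fix $s<T$ and $n\geq1$, and put $X^n:=Z-(D\wedge n)+(I\wedge n)$. On $\{D_s\vee I_s\leq n\}$ we have $X^n=X$ on $[t,s]$. It therefore suffices to show that the measure $\nu_r(dy)\,dr$ on $[t,s]\times\R$ is absolutely continuous, where $\nu_r$ is the law of $X^n_r$.

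On a product space, let $\Xi$ be the difference of two independent copies of $X^n$. It is the sum of a Brownian motion with variance rate $2\sigma^2$ and an adapted process of total variation at most $4n$, and $\Xi_t=0$. Let $k_\varepsilon$ be the centered Gaussian density with variance $\varepsilon$. Define $F_\varepsilon$ by $F_\varepsilon''=k_\varepsilon*k_\varepsilon$ and $F_\varepsilon(0)=F_\varepsilon'(0)=0$, so that $|F_\varepsilon'|\leq\frac12$. By It\^o's formula,
\[
\sigma^2\int_t^s\|k_\varepsilon*\nu_r\|_{L^2(\R)}^2\,dr=\sigma^2\,\E\int_t^sF''_\varepsilon(\Xi_r)\,dr\leq\tfrac12\E|\Xi_s|+2n .
\]
The bound does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$, we conclude that $\nu_r(dy)\,dr$ has a square integrable density. \qed

\end{document}
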